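\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\val}{\mathrm{Val}}

\title{Solving Simple Stochastic Games with a Bounded Feedback Vertex Set in Quadratically Many Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auger, Coucheney and Strozecki solve stopping simple stochastic games with $n$ vertices and a feedback vertex set of fixed size $k\ge1$ in $O(n^{k+1})$ arithmetic operations. The recent polynomial algorithm of OpenAI makes the exponent of $n$ independent of $k$, but leaves it very large. We bring it down to two. For games with fair coins, outdegree at most two and sinks of value $0$ or $1$, stopping or not, we find the values and optimal strategies deterministically in $k^{O(1)}n^2$ arithmetic operations, without being given the feedback vertex set. If such a game has $\kappa\ge1$ fork vertices, we find its values in $\kappa^{O(1)}n$ operations. Both results come from a multidimensional dichotomy. It approximates within $2^{-B}$ the fixed point of a $(1-2^{-B})$-contraction of $[0,1]^d$ in the maximum norm, using $d^{O(1)}B$ evaluations and arithmetic operations.
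\end{abstract}

\begin{center}
\bf keywords: stochastic games $\cdot$ feedback vertex set $\cdot$ contractions $\cdot$ parameterized algorithms
\end{center}

\section*{Introduction}

In a \emph{simple stochastic game} (SSG), two players called MAX and MIN push a token along the arcs of a directed graph. Depending on the current vertex, the next arc is selected by MAX, by MIN or by a fair coin. When the token enters a sink, MIN pays MAX the amount written there. The model is due to Condon~\cite{Condon}, and solving it is polynomially equivalent to solving turn-based stochastic games with parity, mean-payoff or discounted objectives~\cite{AM}.

If the graph has no cycle, one backward pass solves the game. Auger, Coucheney and Strozecki~\cite{ACS} studied how the cost grows with the distance to this case. Their Theorem~8 solves a stopping game, that is, one in which every play ends almost surely, in $O(n^{k+1})$ arithmetic operations. Here $k$ is the least size of a \emph{feedback vertex set}, a set of vertices meeting all cycles. Their Theorem~3 gives a bound that is linear in $n$, but at least exponential in a parameter $\kappa$ which counts the branchings of cycles.

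The first of these results is about a fixed point. Giving tentative values to the $k$ vertices and solving the remaining acyclic game defines a map from $[0,1]^k$ to itself. After a slight discount this map is a contraction for the maximum norm, and we need $B$ bits of its fixed point, where $B$ is linear in $n$ for fixed $k$. The nested dichotomies of~\cite{ACS} evaluate the map about $B^k$ times. Later algorithms use $O(B)^{\lceil k/3\rceil}$ evaluations~\cite{BFGMS}, then time $B^{O(\sqrt k\log k)}$~\cite{FH} and $B^{O(\log^2k)}$~\cite{SF}. Chen, Li and Yannakakis need only $O(kB)$ evaluations, but spend time $(kB)^{O(k)}$ choosing them~\cite{CLY,CLY2}.

In 2026, OpenAI's \emph{extremal prices} method solved the contraction problem, and hence all SSGs, in polynomial time~\cite{OpenAI}. Detailed accounts are given by Fearnley~\cite{Fearnley} and by Lu, Xiao and Fang~\cite{LXF}. The method makes $k^{O(1)}B$ evaluations, and its cost lies elsewhere. It maintains the wealth of exponentially many experts, grouped into classes that every round subdivides further. This bookkeeping is bounded by a polynomial of high degree in $B$; the degree of Fearnley's bit bound is $1295$, as reported in~\cite{Explicit}. Variants have been designed for targets with few nonzero digits~\cite{ACIT} and for faster linear programming~\cite{LP50}. To our knowledge, no earlier algorithm has total work linear in $B$ in every fixed dimension, and no quadratic bound was known for SSGs with an arbitrary fixed $k$.

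\subsection*{Our contribution}

Our algorithms are deterministic and do not need the game to be stopping. As in~\cite{ACS}, coins are fair and we count arithmetic operations. Let $m$ be the number of arcs, let $q$ bound a common denominator of the sink values, and let $D\le n$ be the largest number of coin tosses on a simple path. We call a game \emph{standard} if its outdegrees are at most two and its sinks have value $0$ or $1$.

First, in Section~\ref{sec:dicho}, we solve the contraction problem in dimension $d$ with $d^{O(1)}B$ operations in all (Corollary~\ref{cor:contraction}). We replace one long run of the extremal prices method by many short runs, each with an explicit pool of $d^{O(1)}$ experts. The only information passed between runs is a partition of one integer interval into $d^{O(1)}$ blocks, together with a search tree for each block. We refine this partition by dichotomy and coarsen it at regular times. The recursion inside a run and its analysis are OpenAI's. The small pool and the outer dichotomy are new.

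Then, in Section~\ref{sec:fvs}, we prove our main result (Theorem~\ref{th:main}). An SSG whose smallest feedback vertex set has size $k\ge1$ can be solved in
\[
k^{O(1)}\,m\,(D+\log q+\log^2 n)
\]
operations, even if no such set is given. For standard games this is $k^{O(1)}n^2$. Thus the order of growth obtained in~\cite{ACS} for $k=1$ holds for every fixed $k$, and the cost is $n^{2+o(1)}$ whenever $k=n^{o(1)}$.

Finally, in Section~\ref{sec:fork}, we compute the values in $\kappa^{O(1)}(m+\log q)$ operations for $\kappa\ge1$ (Theorem~\ref{th:fork}). For standard games this keeps the linear dependence on $n$ of~\cite[Theorem~3]{ACS} and makes the dependence on the parameter polynomial.

The exponents of $k$ and $\kappa$ are very large, so the gain is asymptotic and concerns parameters that are small compared with $n$. Our bounds also depend on $\log q$. The same is true of the dichotomy of~\cite{ACS}, which is analysed there for $q=1$, but not of their algorithm for the parameter $\kappa$.

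\section{Definitions and standard results}

\begin{definition}[SSG]
An SSG is a directed graph whose vertices are divided into MAX vertices, MIN vertices, average vertices and sinks. A MAX or MIN vertex has at least one outgoing arc, and an average vertex has two. A sink has only a loop, and carries a rational value in $[0,1]$.
\end{definition}

The loops at sinks are not regarded as cycles, and feedback vertex sets contain no sinks. There are $n\ge2$ vertices and $m\ge n$ arcs. The input includes an integer $q$ such that the sink values have a common denominator at most $q$. We write $D$ for the largest number of average vertices on a simple path. The algorithms do not need to know $D$.

\begin{definition}[Strategies and values]
A strategy of a player selects an outgoing arc at each of that player's vertices. Given strategies $\sigma$ of MAX and $\tau$ of MIN, $\val_{\sigma,\tau}(u)$ is the expected value of the sink reached from $u$, a play that avoids the sinks being worth $0$. The pair $(\sigma,\tau)$ is \emph{optimal} if
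\[
\val_{\sigma',\tau}(u)\le\val_{\sigma,\tau}(u)\le\val_{\sigma,\tau'}(u)\qquad\text{for all }u,\sigma',\tau'.
\]
\end{definition}

Optimal pairs exist~\cite{Condon}, and they all give the same values $\val(u)$. To \emph{solve} the game is to compute these values and an optimal pair. For an acyclic game, backward induction does both in $O(m)$ operations.

Let $X$ be a feedback vertex set of a game $G$, of size $d\ge1$. For $x\in[0,1]^X$, let $G[x]$ be obtained by redirecting every arc that enters a vertex $i\in X$ to a new sink of value $x_i$. The vertices of $X$ keep their outgoing arcs, so the two games have the same strategies. The game $G[x]$ is acyclic, and we write $\val^x$ for its values. Let $D_X\le D$ be the largest number of average vertices on one of its paths. This number can be computed in $O(m)$ operations. For each pair of strategies,
\begin{equation}\label{eq:affine}
\val^x_{\sigma,\tau}(u)=\sum_{j\in X}P_{uj}x_j+c_u ,
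\end{equation}
where $\sum_jP_{uj}\le1$, the numbers $2^{D_X}P_{uj}$ are nonnegative integers, and $2^{D_X}c_u$ is a nonnegative integer combination of the sink values of $G$. Define
\[
F:[0,1]^X\to[0,1]^X,\qquad F(x)=\big(\val^x(i)\big)_{i\in X}.
\]
Each coordinate of $F$ is a max-min of functions of the form~\eqref{eq:affine}. Hence $F$ is $1$-Lipschitz for the maximum norm $\|\cdot\|$, the only norm we use for vectors.

The next lemma adapts the usual precision estimates~\cite{Condon,ACS}.

\begin{lemma}\label{lem:precision}
Let $K=2^{(D_X+1)(d+1)}$ and fix $\sigma,\tau$. Let $P$, $c$ and $v$ be the restrictions of $(P_{uj})$, $(c_u)$ and $(\val_{\sigma,\tau}(u))$ to $u\in X$.
\begin{enumerate}
\item The values $\val_{\sigma,\tau}(u)$ of all vertices have a common denominator at most $qK$.
\item For $0<\gamma<1$, the solution of $v^\gamma=(1-\gamma)(Pv^\gamma+c)$ satisfies $\|v-v^\gamma\|\le\gamma dK$.
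\end{enumerate}
\end{lemma}

\begin{proof}
By the Markov property, $\val_{\sigma,\tau}(u)=\val^v_{\sigma,\tau}(u)$ and $v=\sum_{t\ge0}P^tc$. Since $v^\gamma=\sum_{t\ge0}(1-\gamma)^{t+1}P^tc$, we have $0\le v^\gamma\le v$. Discard the coordinates where $v$ vanishes, and let $Q$ be what remains of $P$. From each remaining vertex a sink is reached with positive probability, so $Q^t\to0$ and $I-Q$ is invertible.

The matrix $A=2^{D_X}(I-Q)$ is integral, and the absolute values in each row sum to at most $2^{D_X+1}$. All its minors are therefore at most $2^{(D_X+1)d}$ in absolute value. Cramer's rule for $Av=2^{D_X}c$ gives the entries of $v$ a common denominator $q_0|\det A|$, where $q_0\le q$ is that of the sinks. Equation~\eqref{eq:affine} adds a factor $2^{D_X}$, which proves the first claim.

The same bound on minors shows that the entries of $(I-Q)^{-1}$ are at most $K$ in absolute value. The second claim follows, because $(I-Q)(v-v^\gamma)=\gamma(Qv^\gamma+c)$ and $0\le Qv^\gamma+c\le v\le1$.
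\end{proof}

An \emph{operation} is an arithmetic operation, a comparison or an elementary bookkeeping step. The notation $k^{O(1)}$ stands for $O(k^C)$ with an absolute constant $C$.

\section{The dichotomy method in several dimensions}\label{sec:dicho}

Let $U=\{\pm1,\dots,\pm d\}$. For a vector $x\in\mathbb R^d$ we put $x_{-i}=-x_i$ and $x_0=0$. The following search problem comes from~\cite{OpenAI}.

\begin{definition}[Target and oracle]
A \emph{target} is a family of integers $(a_s)_{s\in U}$. The \emph{deficits} of $x\in\mathbb R^d$ are $\Delta_s(x)=a_s-x_s$, and $\Delta(x)=\max_{s\in U}\Delta_s(x)$. An oracle $z:\mathbb Q^d\to\{-1,1\}^d$ is \emph{consistent} with the target if, for all $x$ and all $s\in U$,
\[
\Delta_s(x)=\Delta(x)\ge0\quad\Longrightarrow\quad z_s(x)=1 .
\]
\end{definition}

We are given an integer $B\ge1$ and an oracle consistent with an unknown target such that $|a_s|<2^B$. We look for a vector $x$ with $\Delta(x)\le0$.

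Medians are taken coordinatewise, over an odd number of vectors. If more than half of these vectors satisfy $\Delta_s\le t$, then so does their median.

Put $a_0=0$, and call \emph{critical} the numbers $a_s-a_{s'}$ with $s,s'\in U\cup\{0\}$. There are at most $M=(2d+1)^2$ of them, and they lie in
\[
J=\{-2^{B+1},\dots,2^{B+1}-1\}.
\]
The search is made of \emph{phases}. A phase receives a partition of $J$ into at most $N$ intervals called \emph{blocks}, where $N\ge2$. It returns a vector and a finite set $Z$ of numbers.

\begin{definition}[Clean phase]
A block $I$ is \emph{cut} if it has at least two elements and $\min I\le\zeta\le\max I$ for some $\zeta\in Z$. The phase is \emph{clean} if no block containing a critical number is cut.
\end{definition}

We first build a phase which returns a correct vector whenever it is clean, and for which $|Z|$ grows only polylogarithmically with $N$. We then choose the partitions so that most phases are clean.

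\subsection{Searching with a fixed partition}

A phase runs the recursion of~\cite{OpenAI}, in the form given in~\cite{Fearnley,LXF}, on a pool of experts built from the partition.

Assign a block $I_{ii'}$ to each of the $15$ pairs $0\le i<i'\le5$, and consider the system
\begin{equation}\label{eq:guess}
b_5=0,\qquad b_i-b_{i'}\in I_{ii'}\quad(0\le i<i'\le5).
\end{equation}
These are difference constraints on six variables, so the Bellman--Ford algorithm finds an integer solution, if there is one, in $O(1)$ operations. Keep one solution for each feasible assignment. This gives a set $\Gamma$ of at most $N^{15}$ \emph{guesses}.

Let $H$ be the least odd integer with $(5/4)^H>2d$. The set of \emph{experts} is
\[
E=\{0,\dots,H\}\times U^5\times\Gamma .
\]
Thus an expert $e$ has a level $j$, coordinates $s_0,\dots,s_4$ and a guess $b$.

A call of depth $\ell$ has a history $y^1,\dots,y^\ell\in\mathbb Q^d$. In this call, $e$ is \emph{active} if $j\le\ell$. Its \emph{threshold} is then $t_e=0$ if $j=0$, and $t_e=b_0-y^j_{s_0}$ otherwise. At a point $y$ it has five \emph{options}, worth
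\[
t_e,\quad b_1-y_{s_1},\quad\dots,\quad b_4-y_{s_4}.
\]
Let $u_e(y)$ be the largest of these numbers. Given $v\in\{-1,1\}^d$, the five options pay $0,v_{s_1},\dots,v_{s_4}$ respectively. The \emph{gain} $g_e$ is the least payment among the options worth $u_e(y)$. An inactive expert has gain $0$.

Set $\eta=2^{-13}$, $r=2^{21}+1$ and $r_0=r+2^{11}\lceil\log_2(1+|E|)\rceil$. The procedure $\textsc{Market}(w;y^1,\dots,y^\ell)$ receives a positive \emph{wealth} $w_e$ for each expert and works as follows.

\begin{enumerate}
\item If $\ell=H$, return the median of $y^1,\dots,y^H$, and $w$.
\item Otherwise play $r$ rounds, or $r_0$ rounds if $\ell=0$. In each round:
\begin{enumerate}
\item compute a \emph{proposal} $y\in\mathbb R^d$ minimizing $\Phi(y)=\sum_{e\text{ active}}w_eu_e(y)$;
\item make the child call $(x,w')=\textsc{Market}(\eta w;y^1,\dots,y^\ell,y)$;
\item let $v_i$ be the sign of $x_i-y_i$ if $x_i\ne y_i$, and let $v_i=z_i(x)$ otherwise;
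\item compute the gains for $y$ and $v$, and replace each $w_e$ by
\[(1-\eta)(1+g_e/16)\,w_e+w'_e.\]
\end{enumerate}
\item Return the median of the vectors $x$ returned by the children, and $w$.
\end{enumerate}

The phase makes one root call, with empty history and all wealths equal to $1$. It returns the resulting vector and the set
\[
Z=\{\,y_s-y'_{s'}\ :\ y,y'\text{ proposals made during the phase},\ s,s'\in U\cup\{0\}\,\}.
\]

\begin{lemma}\label{lem:cost}
No call returns more total wealth than it received. There is an absolute constant $c_0$ such that $|Z|\le(2d)^{c_0}(\log_2N)^2$. A phase can be carried out with $(dN)^{O(1)}$ operations and oracle calls, on dyadic numbers of $B+(dN)^{O(1)}$ bits.
\end{lemma}

\begin{proof}
The one-sided derivative of $u_e$ at $y$ in direction $v$ is $-g_e$. As $y$ minimizes $\Phi$, we get $\sum_ew_eg_e\le0$. The first claim follows by induction from the leaves.

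Since $H=O(\log 2d)$ and $|E|\le(H+1)(2d)^5N^{15}$, the total number of rounds is $R\le2r_0r^{H-1}=d^{O(1)}\log N$. The second claim follows from $|Z|\le MR^2$. Wealths are at most $|E|$ and have at most $17R$ binary places.

It remains to minimize $\Phi$. The formula defining $\Phi$ makes sense for every $Y\in\mathbb R^U$, without the condition $Y_{-s}=-Y_s$. Put $\bar Y_s=-Y_{-s}$. If $Y$ minimizes $\Phi(Y)+\Phi(\bar Y)$, then $y=(Y+\bar Y)/2$ satisfies $y_{-s}=-y_s$. By convexity, $2\Phi(y)\le\Phi(Y)+\Phi(\bar Y)\le2\Phi(y')$ for all $y'\in\mathbb R^d$, so $y$ is a valid proposal. To find $Y$, minimize $\sum_{e\text{ active}}w_e(\beta_e-\alpha_e)$ subject to
\[
\alpha_e\le-t_e,\quad \beta_e\ge t_e,\quad Y_{s_i}-\alpha_e\ge b_i,\quad \beta_e-Y_{-s_i}\ge b_i\quad(1\le i\le4)
\]
for every active $e$. This program is feasible and bounded, and has only difference constraints. It is thus the dual of a minimum cost flow problem of size $O(|E|)$, with supplies $\pm w_e$ and costs $-t_e,-b_i$. Capacity scaling solves such a problem in a number of operations polynomial in its size and in the length of the supplies, using the costs only in shortest path computations~\cite{EK,AMO}. Shortest paths in the final residual graph give an optimal $Y$ whose entries are signed sums of $O(|E|)$ costs.

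Guesses have $B+O(1)$ bits. Each level of the recursion adds one binary place to the proposals and multiplies the bound on their magnitude by $O(|E|)$. Proposals and their medians therefore have $B+O(H\log|E|)$ bits.
\end{proof}

The analysis in~\cite{OpenAI} relies on experts whose guesses are exact. Our pool is too small to contain them in general, but a clean phase cannot tell the difference.

\begin{lemma}\label{lem:standin}
Assume that the phase is clean. For every level $j$ and all $s_0,\dots,s_4\in U$, there is an expert $e(j,s_0,\dots,s_4)\in E$ with this level and these coordinates whose gain, in every round, equals the gain computed from the exact guess $(a_{s_0},\dots,a_{s_4},0)$.
\end{lemma}

\begin{proof}
Put $s_5=0$, and let $I_{ii'}$ be the block of the critical number $a_{s_i}-a_{s_{i'}}$. The exact guess solves~\eqref{eq:guess}, so $\Gamma$ contains a solution $b$ of the same system. No block $I_{ii'}$ is cut. Hence, for $\zeta\in Z$ and $i<i'$, the numbers
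\[
b_i-b_{i'}-\zeta\qquad\text{and}\qquad a_{s_i}-a_{s_{i'}}-\zeta
\]
have the same sign, zero included. This also holds for $i>i'$, because $Z=-Z$.

Up to sign, the difference between two options of an active expert is
\[
b_i-b_{i'}-(y_{s_i}-y_{s_{i'}}),\quad b_i-b_0-(y_{s_i}-y^j_{s_0})\quad\text{or}\quad b_i-b_5-(y_{s_i}-y_0).
\]
Each expression in parentheses belongs to $Z$. The two guesses thus have the same best options in every round, and so the same gain.
\end{proof}

\begin{lemma}\label{lem:clean}
A clean phase returns a vector $x$ with $\Delta(x)\le0$.
\end{lemma}

\begin{proof}
Given Lemma~\ref{lem:standin}, the argument is that of~\cite{OpenAI}, and we follow~\cite[Section~3.3.1]{LXF}. We give it in full because it is stated there for another pool. Fix the run. The objects introduced below serve only in the analysis.

\smallskip\noindent\emph{Tolerances.}
We give each call of depth $\ell$ a probability distribution $p$ on $U$ and a label $(j,s_0)$ with $j\le\ell$. Its \emph{tolerance} is $t=0$ if $j=0$, and $t=\Delta_{s_0}(y^j)$ otherwise. The call \emph{succeeds} if its output satisfies $\Delta(x)\le t$. The root gets the uniform distribution and the label $(0,1)$. We must prove that it succeeds.

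Consider a round with proposal $y$, and use primes for the data of the child. Divide $[0,1)$ into consecutive half-open segments of lengths $p(s)$, in order of nonincreasing $\Delta_s(y)$. Put density $5/2$ on $[0,1/5)$ and density $5/8$ on $[1/5,1)$, and let $p'(s)$ be the mass of the segment of $s$. Then $p'$ is a distribution and $\frac58p\le p'\le\frac52p$.

We shall choose a point $\xi\in[3/16,1/5)$. The \emph{pivot} $s^*$ is the coordinate whose segment contains $\xi$. If $\Delta_{s^*}(y)>t$, the round is \emph{heavy} and the child gets the label $(\ell+1,s^*)$. Otherwise the round is \emph{light} and the child inherits the label. In both cases
\[t'=\max(t,\Delta_{s^*}(y))\ge0 .\]

\smallskip\noindent\emph{Choice of the pivots.}
For $f:E\to\mathbb R$, let $\langle f\rangle_{i,s}$ be the mean of $f(e(i,s,s_1,\dots,s_4))$ when $s_1,\dots,s_4$ are drawn independently from $p$. Attach to the call the linear form
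\[
\Lambda(f)=\langle f\rangle_{j,s_0}+\sum_{i=\ell+1}^H2^{\ell-i}\sum_{s\in U}p(s)\langle f\rangle_{i,s}.
\]
Its coefficients are nonnegative and sum to at most $2$. Let $\mu_e$ be the ratio of the wealth of $e$ returned by the call to the wealth it received, and let $L(e)=\ln(1+\eta\mu_e/2)\ge0$. The function $L$ depends only on the run.

Suppose that $\xi$ is uniform in $[3/16,1/5)$, an interval of length $1/80$. Then $s$ is the pivot with probability at most $80p(s)$. For $f\ge0$, the first term of $\Lambda'(f)$ therefore has expectation at most
\[
(5/2)^4\Big(\langle f\rangle_{j,s_0}+80\sum_sp(s)\langle f\rangle_{\ell+1,s}\Big).
\]
Each term of $\Lambda'(f)$ with $i\ge\ell+2$ is at most $2(5/2)^5$ times the corresponding term of $\Lambda(f)$. So the expectation of $\Lambda'(f)$ is at most $160(5/2)^4\Lambda(f)\le2^{13}\Lambda(f)$. Going down from the root, we can thus fix $\xi$ in every round so that
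\begin{equation}\label{eq:transfer}
\Lambda'(L')\le2^{13}\Lambda(L').
\end{equation}

\smallskip\noindent\emph{Calls of depth $H$ succeed.}
If such a call fails, some $s$ satisfies $\Delta_s(y^i)>t$ for more than half of the indices $i$. Tolerances do not decrease along a branch, so in the corresponding rounds $s$ comes strictly before the pivot. Its segment then lies in $[0,1/5)$, and its probability is multiplied by $5/2$. At depth $H$ we get the contradiction
\[
p(s)\ge\frac1{2d}\Big(\frac52\cdot\frac58\Big)^{H/2}=\frac{(5/4)^H}{2d}>1 .
\]

\smallskip\noindent\emph{Rounds whose child succeeds.}
In such a round,
\begin{equation}\label{eq:feedback}
\Delta_s(y)\ge t'\quad\Longrightarrow\quad v_s=1 .
\end{equation}
Indeed, $\Delta_s(x)\le\Delta(x)\le t'\le\Delta_s(y)$ gives $x_s\ge y_s$. If $x_s>y_s$, then $v_s=1$. If $x_s=y_s$, then $\Delta_s(x)=\Delta(x)=t'\ge0$, and $v_s=z_s(x)=1$ by consistency.

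For any round, write $\psi(e)=\ln(1+g_e/16)$. Experts of level above $\ell$ are inactive, so $\Lambda(\psi)=\langle\psi\rangle_{j,s_0}\ge-1/8$. By Lemma~\ref{lem:standin}, the experts in this mean gain as if their options were worth $t,\Delta_{s_1}(y),\dots,\Delta_{s_4}(y)$.

If the child succeeds and the round is light, then $t'=t$, and by~\eqref{eq:feedback} no best option pays $-1$. Hence $\Lambda(\psi)\ge0$.

If the child succeeds and the round is heavy, then $t'>t$, and the gain is $1$ as soon as $\Delta_{s_i}(y)\ge t'$ for some $1\le i\le4$. The coordinates with deficit at least $t'$ cover $[0,\xi]$, so this event has probability at least $1-(13/16)^4>9/16$. The mean gain is then at least $1/8$. As $\psi(e)\ge g_e/16-2^{-8}$, we obtain $\Lambda(\psi)\ge2^{-8}$.

\smallskip\noindent\emph{Failing calls.}
We prove by induction from the leaves that a failing call with $T$ rounds satisfies
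\begin{equation}\label{eq:rich}
\Lambda(L)\ge2^{-10}T .
\end{equation}
A round multiplies the wealth of $e$ by
\[
(1-\eta)(1+g_e/16)+\eta\mu'_e\ \ge\ (1-\eta)(1+g_e/16)(1+\eta\mu'_e/2).
\]
Since $L(e)\ge\ln\mu_e-\ln(2/\eta)\ge\ln\mu_e-10$ and $\ln(1-\eta)\ge-2\eta$, it follows that
\[
\Lambda(L)\ge-20-4\eta T+\sum_{\text{rounds}}\big(\Lambda(\psi)+\Lambda(L')\big).
\]
A round whose child succeeds contributes at least $0$ to the sum, and at least $2^{-8}$ if it is heavy. A failing child has depth less than $H$, so it has $r$ rounds. By induction and~\eqref{eq:transfer}, its round contributes at least $-1/8+2^{-23}r\ge1/8$.

If more than half of the rounds were light with a successful child, the median would satisfy $\Delta\le t$. In a failing call, at least $T/2$ rounds therefore contribute $2^{-8}$ or more. This gives $\Lambda(L)\ge-20-2^{-11}T+2^{-9}T$, which implies~\eqref{eq:rich} because $T\ge2^{21}$.

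At the root, Lemma~\ref{lem:cost} gives $\mu_e\le|E|$ for all $e$. Thus $\Lambda(L)\le2\ln(1+|E|)<2^{-10}r_0$, and the root succeeds.
\end{proof}

\subsection{Splitting and pairing the blocks}

If we halved every block that is cut, each critical number would spoil at most $B+2$ phases. However, the number of blocks would grow with $B$, and so would the cost of a phase. We therefore also merge blocks, in such a way that one later split undoes a merge. The analysis is in the spirit of iterative reweighting~\cite{Clarkson} and of binary search with backtracking~\cite{FRPU}.

We maintain an ordered list of binary trees whose leaves, read from left to right, are the elements of $J$. Every internal node has two children. The blocks are the sets of leaves of the trees.

\begin{enumerate}
\item Start with the complete binary tree of height $B+2$ on $J$.
\item For $i=1,\dots,4M(B+2)+1$:
\begin{enumerate}
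\item run a phase on the current partition;
\item for each block that is cut, replace its tree by the two subtrees of its root;
\item if $4M$ divides $i$, join the first and second trees under a new root, then the third and fourth, and so on, leaving at most one tree unpaired.
\end{enumerate}
\item Return the median of the vectors returned by the phases.
\end{enumerate}

\begin{theorem}\label{th:search}
Given an oracle consistent with an unknown target such that $|a_s|<2^B$, this algorithm returns a vector $x$ with $\Delta(x)\le0$. It uses $d^{O(1)}B$ operations and oracle calls, on dyadic numbers of $B+d^{O(1)}$ bits.
\end{theorem}

\begin{proof}
Follow the depth of a critical number in the tree that contains it. This depth starts at $B+2$. It increases by at most one at each of the $B+2$ pairing steps, and it decreases by one whenever the block of that number is cut. Since it stays nonnegative, the block is cut in at most $2(B+2)$ phases. At most $2M(B+2)$ phases are therefore not clean, which is less than half of them. By Lemma~\ref{lem:clean}, the median satisfies $\Delta(x)\le0$.

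Let $N\ge2$ be the least power of two such that $N\ge8M(2d)^{c_0}(\log_2N)^2$. Then $N=d^{O(1)}$. We claim that there are never more than $N$ blocks. Suppose that a group of $4M$ phases begins with at most $N/2$ blocks, as the first group does. Each element of $Z$ cuts at most one block. By Lemma~\ref{lem:cost}, a phase run on at most $N$ blocks thus adds at most $N/(8M)$ blocks. The number of blocks stays at most $N$ throughout the group, and pairing brings it back to at most $N/2$. This proves the claim.

Each phase now costs $d^{O(1)}$ by Lemma~\ref{lem:cost}. The initial tree is not stored: each of its nodes is represented by the endpoints of its interval, and its children are found by halving. A node created by pairing stores its endpoints and two pointers. Steps 2(b) and 2(c) then cost $d^{O(1)}$ as well. The final median is computed by linear time selection.
\end{proof}

The dependence on $B$ is optimal, since for $d=1$ the problem contains binary search.

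\begin{corollary}\label{cor:contraction}
Let $f:[0,1]^d\to[0,1]^d$ satisfy $\|f(x)-f(y)\|\le(1-2^{-B})\|x-y\|$, and let $x^*$ be its fixed point. A point of $[0,1]^d$ within $2^{-B}$ of $x^*$ can be found with $d^{O(1)}B$ operations and exact evaluations of $f$, at dyadic points with $O(B)+d^{O(1)}$ bits per coordinate.
\end{corollary}

\begin{proof}
Extend $f$ to $\mathbb R^d$ by first clipping its argument to the cube. This preserves the Lipschitz bound. Put $S=2^{2B+1}$, $h=Sx^*$ and $\tilde f(x)=Sf(x/S)$. Let $z_i(x)=1$ if $\tilde f_i(x)>x_i$, and $z_i(x)=-1$ otherwise. Consider the target $a_s=\lfloor h_s\rfloor-2^B$, for which $|a_s|<2^{2B+2}$.

Suppose that $\Delta_s(x)=\Delta(x)\ge0$, and put $\delta=h_s-x_s$. Then $\delta\ge2^B$ and $\|h-x\|\le\delta+1$. Since $\tilde f(h)=h$,
\[
\tilde f_s(x)-x_s\ge\delta-(1-2^{-B})(\delta+1)=2^{-B}(\delta+1)-1>0 .
\]
So the oracle is consistent. Theorem~\ref{th:search} gives $x$ with $\Delta(x)\le0$, and hence $\|h-x\|\le2^B+1\le2^{-B}S$. Return $x/S$ clipped to the cube.
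\end{proof}

\section{Feedback vertex set}\label{sec:fvs}

\subsection{Eliminating a given set of vertices}

Let $X$, $F$ and $K$ be as in Section~1. We use Condon's idea of stopping the play with a small probability~\cite{Condon}, but apply the discount to $F$, so the graph does not grow. Put $\varepsilon=(2qK)^{-2}$, and let $\gamma$ be the largest power of $1/2$ such that $\gamma dK\le\varepsilon/2$.

\begin{lemma}\label{lem:optimal}
Let $x\in[0,1]^X$ satisfy $\|x-(1-\gamma)F(x)\|\le\gamma\varepsilon/2$. Then every optimal pair $(\sigma,\tau)$ of $G[x]$ is optimal in $G$.
\end{lemma}

\begin{proof}
Let $\tau'$ be any strategy of MIN, and use the notation of Lemma~\ref{lem:precision} for the pair $(\sigma,\tau')$. Optimality in $G[x]$ gives $F(x)\le Px+c$. Therefore, coordinatewise,
\[
x-v^\gamma\le(1-\gamma)P(x-v^\gamma)+\gamma\varepsilon/2 .
\]
Looking at the largest coordinate, we get $x-v^\gamma\le\varepsilon/2$. Lemma~\ref{lem:precision} then gives $v\ge x-\varepsilon$. By~\eqref{eq:affine}, every vertex $u$ satisfies
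\[
\val_{\sigma,\tau'}(u)=\val^v_{\sigma,\tau'}(u)\ge\val^x_{\sigma,\tau'}(u)-\varepsilon\ge\val^x(u)-\varepsilon .
\]
The same argument with reversed inequalities shows that $\val_{\sigma',\tau}(u)\le\val^x(u)+\varepsilon$ for every $\sigma'$.

Thus $\val_{\sigma',\tau}(u)\le\val_{\sigma,\tau'}(u)+2\varepsilon$. Both values have denominators at most $qK$, and two distinct such rationals differ by at least $4\varepsilon$. Hence $\val_{\sigma',\tau}(u)\le\val_{\sigma,\tau'}(u)$ for all $\sigma',\tau'$. Taking $\tau'=\tau$, and then $\sigma'=\sigma$, proves optimality.
\end{proof}

This leads to the following algorithm, where $B$ is the least integer such that $2^{-B}\le\gamma\varepsilon/4$.

\begin{enumerate}
\item Use Corollary~\ref{cor:contraction} to find $x$ within $2^{-B}$ of the fixed point of $(1-\gamma)F$.
\item Compute an optimal pair $(\sigma,\tau)$ of $G[x]$ by backward induction.
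\item Return this pair and its values in $G$.
\end{enumerate}

\begin{theorem}\label{th:given}
Let $G$ be an SSG, given with a feedback vertex set $X$ of size $d\ge1$. If $F$ can be evaluated in $C$ operations, then $G$ can be solved in
\[
O(dm)+d^{O(1)}(D_X+\log 2q)\,C
\]
operations. One can always take $C=O(m)$, and the numbers involved then have $d^{O(1)}(D_X+\log 2q)$ bits, apart from pointers.
\end{theorem}

\begin{proof}
The map $(1-\gamma)F$ has Lipschitz constant at most $1-\gamma\le1-2^{-B}$. The point found in Step~1 satisfies $\|x-(1-\gamma)F(x)\|\le2\cdot2^{-B}\le\gamma\varepsilon/2$, so the algorithm is correct by Lemma~\ref{lem:optimal}. Since $B=O(d(D_X+1)+\log q)$, Steps~1 and~2 have the announced cost.

For Step~3, compute the coefficients of~\eqref{eq:affine} by backward induction in $O(dm)$ operations. The coordinates where $v$ is positive are those from which a positive entry of $c$ is reachable in the graph of $P$. Solve $(I-Q)v=c$ on these coordinates by Gaussian elimination, and substitute $v$ in~\eqref{eq:affine}.

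An evaluation of $F$ by backward induction adds $O(D_X+\log 2q)$ bits to the length of its argument. The entries met in Gaussian elimination are ratios of minors. Together with Corollary~\ref{cor:contraction}, this bounds the length of all numbers.
\end{proof}

\subsection{Feedback vertex set of unknown size}

Finding a smallest feedback vertex set is NP-hard. However, Theorem~\ref{th:given} is polynomial in $d$, so a rough approximation is enough, provided that it is fast. The next lemma combines a simple form of the region growing of~\cite{Seymour,ENSS}, where much better ratios are obtained, with reweighting~\cite{Clarkson}.

\begin{lemma}\label{lem:approx}
Given an SSG and an integer $k\ge1$, in $O(k^2m\log^2n)$ operations one can either find a feedback vertex set of size at most $80k^2$, or establish that there is none of size at most $k$.
\end{lemma}

\begin{proof}
Remove the sinks. Give each vertex a weight $w(u)$, initially $1$, and a length $\lambda(u)=2kw(u)/W$, where $W$ is the total weight. The lengths sum to $2k$. A cycle is \emph{short} if the lengths of its vertices sum to at most $1$. We describe an \emph{attempt}, which finds either a short cycle or a feedback vertex set of the required size.

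Delete the vertices of length more than $1/8$. There are at most $16k$ of them. While some strongly connected component $S$ contains a cycle, pick an arc $(u^*,u_0)$ inside $S$. Compute for each $u\in S$ the least length $\rho(u)$ of a path from $u_0$ to $u$ in $S$, counting both ends. If $\rho(u^*)\le1$, we have found a short cycle and the attempt ends. Otherwise, for $\theta\in[3/8,5/8]$, split $S$ into
\[
S^-=\{\rho<\theta\},\qquad S^0=\{\rho-\lambda<\theta\le\rho\},\qquad S^+=\{\rho-\lambda\ge\theta\}.
\]
The mean of $|S^0|$ over $\theta$ is at most $4\cdot2k$. Find by sorting a value $\theta$ with $|S^0|\le8k$, and delete $S^0$. No arc goes from $S^-$ to $S^+$. A shortest path from $u_0$ to $u^*$ has exactly one vertex in $S^0$, of length at most $1/8$. So both $S^-$ and $S^+$ have total length at least $1/4$.

To count the splits, maintain a partition of the vertices into parts of length at least $1/4$, such that each remaining component lies in one part. Start with a single part. When a component $S$ contained in a part $A$ is split, replace $A$ by $S^-$ and $A\setminus S^-$. There are at most $8k$ parts, so there are fewer than $8k$ splits. An attempt thus costs $O(km\log n)$ and deletes at most $16k+64k^2\le80k^2$ vertices. If it finds no short cycle, these vertices meet all cycles.

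When an attempt finds a short cycle, double the weights on that cycle, restore the graph and start again. This multiplies $W$ by at most $1+1/(2k)$. If a feedback vertex set of size at most $k$ exists, then after $t$ such steps one of its vertices has been doubled at least $t/k$ times. Hence $2^{t/k}\le n\exp(t/(2k))$, which forces $t\le6k\ln n$. We answer negatively once this bound is exceeded.
\end{proof}

\begin{theorem}\label{th:main}
There is a deterministic algorithm which solves any SSG, stopping or not, whose smallest feedback vertex set has size $k\ge1$, in
\[
k^{O(1)}\,m\,(D+\log q+\log^2n)
\]
operations on numbers of $k^{O(1)}(D+\log q+\log n)$ bits. Neither $k$ nor the set is part of the input. In particular, standard games are solved in $k^{O(1)}n^2$ operations.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:approx} with the parameters $1,2,4,\dots$ until it returns a set $X$. This happens for a parameter less than $2k$. So $|X|\le320k^2$, and the total cost is $O(k^2m\log^2n)$. The weights used remain polynomial in $n$. Then apply Theorem~\ref{th:given} with $C=O(m)$ and $D_X\le D$. For a standard game we have $m\le2n$, $D\le n$ and $q=1$.
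\end{proof}

With fast arithmetic, the bit complexity for standard games is $k^{O(1)}n^3\log^{O(1)}n$.

\section{SSGs with few fork vertices}\label{sec:fork}

Following~\cite{ACS}, a \emph{fork vertex} is a vertex $u$ whose number $o(u)$ of outgoing arcs lying on cycles is at least two. Let $\kappa$ be the sum of $o(u)-1$ over the fork vertices. In a standard game this is the number of fork vertices. In~\cite{ACS} it is split as $k_a+k_p$, according to whether $u$ is an average vertex, and the values are computed in $O(n\,k_a!\,4^{k_a}2^{k_p})$ operations.

Here $F$ is very cheap to evaluate, so the work done between evaluations determines the running time.

\begin{lemma}\label{lem:compress}
Suppose that the non-sink vertices of $G$ form one strongly connected component, and that the set $X$ of fork vertices is not empty. Then $X$ is a feedback vertex set. After $O(m)$ operations of preprocessing, $F$ can be evaluated in $O(\kappa)$ operations.
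\end{lemma}

\begin{proof}
A non-sink vertex outside $X$ has exactly one arc that does not lead to a sink. By strong connectivity, a cycle avoiding $X$ would be the whole component. This is impossible since $X\neq\emptyset$. Following these arcs from a non-sink vertex $u\notin X$ therefore leads to some $j\in X$.

The value $\val^x(u)$ is obtained from $x_j$ by applying maps of the form $t\mapsto t$, $\max(t,c)$, $\min(t,c)$ or $(t+c)/2$. The family of functions
\[
t\mapsto\min\big(\beta,\max(\alpha,\lambda t+\mu)\big),\qquad0\le\alpha\le\beta\le1,
\]
contains the identity of $[0,1]$ and is closed under applying these maps, each of which updates the four parameters in $O(1)$ operations. One backward pass thus gives such a formula for every $u$. At each MAX or MIN fork vertex, keep only the best arc to a sink, if there is one. The fork vertices then have $O(\kappa)$ outgoing arcs in all, and each is evaluated in $O(1)$ operations.
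\end{proof}

\begin{theorem}\label{th:fork}
The values of an SSG with parameter $\kappa\ge1$, stopping or not, can be computed deterministically in $\kappa^{O(1)}(m+\log q)$ operations. For standard games this is $\kappa^{O(1)}n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:precision} to an optimal pair, taking for $X$ the set of all non-sink vertices, so that $D_X\le1$. It shows that the values of $G$ have a common denominator at most $q'=4^{n+1}q$.

Treat the strongly connected components in reverse topological order, replacing the successors outside the current component by sinks that carry their values. This is correct because a play never returns to a component it has left, so optimal pairs of the successive games combine into an optimal pair of $G$.

A component without fork vertices is a single vertex or a single cycle. Its values are computed in time linear in its number of outgoing arcs, by~\cite[Theorem~6]{ACS} in the case of a cycle. At most $\kappa$ components contain fork vertices. To each of them apply Lemma~\ref{lem:compress} and Theorem~\ref{th:given}, with $d\le\kappa$, $C=O(\kappa)$, $D_X\le n$ and $q'$ in place of $q$. Each costs $O(\kappa m)+\kappa^{O(1)}(n+\log q)$ operations.
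\end{proof}

\begin{thebibliography}{99}

\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin. \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.

\bibitem{AM} D.~Andersson and P.~B. Miltersen. The complexity of solving stochastic games on graphs. In \emph{ISAAC}, 2009.

\bibitem{ACIT} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen and P.~Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

\bibitem{ACS} D.~Auger, P.~Coucheney and Y.~Strozecki. Finding optimal strategies of almost acyclic simple stochastic games. In \emph{TAMC}, 2014. Theorem numbers refer to arXiv:1402.0471.

\bibitem{BFGMS} E.~Batziou, J.~Fearnley, S.~Gordon, R.~Mehta and R.~Savani. Monotone contractions. In \emph{STOC}, 2025.

\bibitem{CLY} X.~Chen, Y.~Li and M.~Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In \emph{STOC}, 2024; revised version, 2025.

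\bibitem{CLY2} X.~Chen, Y.~Li and M.~Yannakakis. A decomposition theorem and a simple algorithm for contraction fixed points. arXiv:2611.01302, 2026.

\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2):488--499, 1995.

\bibitem{Condon} A.~Condon. The complexity of stochastic games. \emph{Information and Computation}, 96(2):203--224, 1992.

\bibitem{EK} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{J. ACM}, 19(2):248--264, 1972.

\bibitem{ENSS} G.~Even, J.~Naor, B.~Schieber and M.~Sudan. Approximating minimum feedback sets and multicuts in directed graphs. \emph{Algorithmica}, 20(2):151--174, 1998.

\bibitem{Fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23(5):1001--1018, 1994.

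\bibitem{FH} A.~Feodorov and S.~Haslebacher. Faster approximate fixed points of $\ell_\infty$-contractions. arXiv:2604.01006, 2026.

\bibitem{LXF} T.~Lu, H.~Xiao and Q.~Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

\bibitem{OpenAI} OpenAI. Strongly polynomial linear programming. Preprint, 2026.

\bibitem{Seymour} P.~D. Seymour. Packing directed circuits fractionally. \emph{Combinatorica}, 15(2):281--288, 1995.

\bibitem{SF} A.~Soleymani and G.~Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

\bibitem{Explicit} \emph{Explicit strongly polynomial bounds for mean-payoff and parity games}. arXiv:2612.09645, 2026.

\bibitem{LP50} \emph{Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations}. arXiv:2612.15390, 2026.

\end{thebibliography}

\end{document}
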